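\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\mL}{\mathcal L}
\newcommand{\mB}{\mathcal B}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\title{Tripling the convergence rate exponent of multiblock ADMM for nonsmooth nonconvex optimization with nonlinear coupling constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiblock ADMM of Hien and Papadimitriou converges at the rate $O(k^{-(1-\theta)/(2\theta-1)})$ when the Kurdyka--{\L}ojasiewicz exponent $\theta$ exceeds $1/2$. We show that for definable data, in particular semialgebraic data, the rate improves to $k^{-3(1-\theta)/(2\theta-1)}$, up to logarithmic factors, if one adds regularized block sweeps started from suitably extrapolated points. Here $k$ counts all sweeps, including rejected ones. The method is deterministic and uses neither convexity, second derivatives, nor the value of $\theta$. It keeps the linear rate for $\theta\le1/2$ and reaches an $\varepsilon$-stationary point in $\tO(\varepsilon^{-1/3})$ sweeps. The key step is a quantitative Sard lemma for the points at which a least-squares extrapolation fails.
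\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\begin{equation}\label{model}
\min_{x,y}\ F(x_1,\dots,x_m)+h(y)\quad\text{s.t.}\quad\phi(x)+\mB y=0 .
\end{equation}
Here $x=(x_1,\dots,x_m)\in\R^n$ and $F(x)=f(x)+\sum_ig_i(x_i)$, with $f$ continuous and each $g_i$ proper and lower semicontinuous (lsc). The maps $h$ and $\phi$ are differentiable and $\mB$ is linear. No function is required to be convex. The following hypotheses are in force everywhere.

\begin{assumption}\label{ass1}\leavevmode
\begin{itemize}
\item[(A1)] $\partial F(x)=\partial_{x_1}F(x)\times\dots\times\partial_{x_m}F(x)$, where $\partial$ is the limiting subdifferential \cite{RW}.
\item[(A2)] $\nabla h$ is $L_h$-Lipschitz with $L_h>0$, and $\nabla\phi$ is locally Lipschitz.
\item[(A3)] $\sigma_\mB:=\lambda_{\min}(\mB\mB^*)>0$.
\item[(A4)] $F(x)+h(y)$ is bounded below on the feasible set.
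\item[(A5)] $F$, $h$ and $\phi$ are definable in an o-minimal structure on the real field.
\end{itemize}
\end{assumption}

Condition (A5) covers semialgebraic data and data built with exponentials and logarithms. It is the usual way to verify the Kurdyka--{\L}ojasiewicz (K{\L}) property.

Building on \cite{BST,CHT}, Hien and Papadimitriou \cite{HP} proposed mADMM, a multiblock ADMM for \eqref{model} that updates each block by minimizing a surrogate. They proved an $O(\varepsilon^{-2})$ iteration bound. Their main result \cite[Theorem 2]{HP} states that bounded iterates converge when a Lyapunov function has K{\L} exponent $\theta$. The rate is linear if $\theta\le1/2$, and
\begin{equation}\label{oldrate}
\|z^k-z^*\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big)\qquad\text{if }1/2<\theta<1 .
\end{equation}
(The denominator is printed there as $\theta-1$. The argument invoked, from \cite{AB}, gives $2\theta-1$.) An inertial variant was shown to converge in \cite{HP2}. El Bourkhissi and Necoara \cite{EN} obtained the $O(\varepsilon^{-2})$ bound and K{\L} rates for an inexact linearized ADMM. For a model with two nonsmooth blocks, Lin, Yang, Chen and Ma \cite[Theorem 3.4]{LYCM} recently proved \eqref{oldrate}, together with the bound $O(k^{-\theta/(2\theta-1)})$ on the best stationarity residual. The latter agrees with the $o(1/k)$ bound for the gradient method on definable functions \cite{Josz}.

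The improvements of the exponent in \eqref{oldrate} that we know of need more structure. Restarted acceleration doubles it for convex problems \cite{NN,RA}. Cubic regularization improves it when the objective has a Lipschitz Hessian \cite{ZWL}. Adaptive gradient steps converge almost linearly near minimizers of smooth functions with quartic growth \cite{DDJ}. To our knowledge, \eqref{oldrate} has remained the best rate for \eqref{model} with general lsc terms $g_i$, even for semialgebraic data and without the constraint.

We show that the exponent can be tripled. Our method, xADMM, alternates mADMM iterations with regularized sweeps started from extrapolated points. For $1/2<\theta<1$ the orders compare as follows, up to logarithmic factors. The counter $k$ includes every sweep through the blocks, whether or not its output is kept.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
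\hline
&K{\L} analysis of ADMM&xADMM (Theorems \ref{thm:complexity} and \ref{thm:main})\\\hline
distance to the limit&$k^{-(1-\theta)/(2\theta-1)}$&$k^{-3(1-\theta)/(2\theta-1)}$\\
objective gap&$k^{-1/(2\theta-1)}$&$k^{-3/(2\theta-1)}$\\
sweeps to $\varepsilon$-stationarity&$\varepsilon^{-(2\theta-1)/\theta}$&$\varepsilon^{-(2\theta-1)/(3\theta)}$\\\hline
\end{tabular}
\end{center}
The linear rate for $\theta\le1/2$ is kept. Some change of algorithm is necessary, because mADMM attains \eqref{oldrate} on polynomial examples (Section~\ref{sec:ex}). Beyond the hypotheses of \cite{HP}, we use (A5), local Lipschitz continuity of $\nabla\phi$, and the local bounds discussed in Remark~\ref{rem:ass}. Like \eqref{oldrate}, our bounds are asymptotic statements about a fixed problem. Their constants depend on its dimension and its definable description. They therefore do not conflict with oracle lower bounds such as \cite{MKT}, whose instances grow with the iteration budget.

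Several ingredients are borrowed. Collecting nearby subgradients until a descent direction appears goes back to Goldstein \cite{Gold}. See \cite{DDLPY} for a version whose inner cost is logarithmic in fixed dimension, and \cite{DJ} for fast local rates under quadratic growth. The determinant argument in Lemma~\ref{lem:extra} is standard in online ridge regression \cite{AW}. Bounds on near-critical values originate with Yomdin \cite{Yom}, and the use of definable curves through level sets with Kurdyka \cite{Kur}. Nested quadratic regularization appears in \cite{AZ}. The new elements are the form of the Sard estimate in Lemma~\ref{lem:sard}, a line search that works with block sweeps on lsc functions, and the recursion that turns the estimate into a rate.

Section~\ref{sec:prelim} collects the background. Section~\ref{sec:main} presents and analyzes the method, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes.

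\paragraph{Notation.} We write $[m]=\{1,\dots,m\}$, and $\nabla\phi(x)$ for the transposed Jacobian. The point $(\xi,z_{\ne i})$ is $z$ with block $x_i$ replaced by $\xi$. The letter $C$ denotes constants that may change between lines. The symbol $\tO$ hides a fixed power of $\log k$ or $\log(1/\varepsilon)$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Augmented Lagrangian and $\varepsilon$-stationary point}
For $z=(x,y,\omega)$ and $\beta>0$, let $\mL_\beta(z)=\varphi_\beta(z)+\sum_ig_i(x_i)$, where
\[
\varphi_\beta(z)=f(x)+h(y)+\ip{\omega}{\phi(x)+\mB y}+\tfrac\beta2\|\phi(x)+\mB y\|^2 .
\]
As in \cite{HP}, $(x,y)$ is \emph{$\varepsilon$-stationary} if, for some $\omega$, the numbers $\dist(0,\partial_{x_i}F(x)+\nabla_{x_i}\phi(x)\omega)$, $\|\nabla h(y)+\mB^*\omega\|$ and $\|\phi(x)+\mB y\|$ are all at most $\varepsilon$.

Let $\mB^\dagger=\mB^*(\mB\mB^*)^{-1}$, and let $P=I-\mB^\dagger\mB$ be the projector onto $\ker\mB$. We parametrize the feasible set by $p=(x,\zeta)\in\R^n\times\ker\mB$, and call the dimension of this space $d$. The blocks of $p$ are $p_i=x_i$ for $i\in[m]$ and $p_{m+1}=\zeta$. Put
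\begin{gather*}
\bar y(p)=\zeta-\mB^\dagger\phi(x),\qquad\bar\omega(p)=-(\mB^\dagger)^*\nabla h(\bar y(p)),\qquad Z(p)=(x,\bar y(p),\bar\omega(p)),\\
H(p)=h(\bar y(p)),\qquad\Psi(p)=F(x)+H(p).
\end{gather*}
The maps $Z$ and $\nabla H$ are locally Lipschitz. The function $\Psi$ is lsc, definable and bounded below. Direct computation gives $\mL_\beta(Z(p))=\Psi(p)$ and
\begin{equation}\label{dPsi}
\partial\Psi(p)=\big(\partial F(x)+\nabla\phi(x)\bar\omega(p)\big)\times\{P\nabla h(\bar y(p))\},\qquad\partial\mL_\beta(Z(p))=\partial\Psi(p)\times\{0\}.
\end{equation}
So if $\dist(0,\partial\Psi(p))\le\varepsilon$, then $(x,\bar y(p))$ is feasible and $\varepsilon$-stationary.

\begin{definition}
$\Psi$ has \emph{K{\L} exponent} $\theta\in[0,1]$ at $\bar p$ if $(\Psi(p)-\Psi(\bar p))^\theta\le C\dist(0,\partial\Psi(p))$ whenever $p$ is near $\bar p$ and $\Psi(p)-\Psi(\bar p)$ is positive and small.
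\end{definition}

In \cite{HP} this property is assumed for a Lyapunov function of the form $\mL_\beta(z)+C\|y-\tilde y\|^2$. Evaluating it at $(Z(p),\bar y(p))$ and using \eqref{dPsi} shows that $\Psi$ then has the same exponent.

\subsection{Block surrogate functions}
\begin{assumption}\label{ass2}
For $i\in[m]$, the surrogate $u_i(\xi,z)$ is continuous. On every bounded set of arguments there is $C$ for which (B1)--(B3) hold. Moreover (B4) holds for some $\eta>0$.
\begin{itemize}
\item[(B1)] $0\le e_i(\xi,z):=u_i(\xi,z)-\varphi_\beta(\xi,z_{\ne i})\le C\|\xi-x_i\|^2$.
\item[(B2)] Given $x'$ and $S\in\partial(u_i(\cdot,z)+g_i)(x_i')$, one can compute $\bar S\in\partial_{x_i}\mL_\beta(x',y,\omega)$ with $\|S-\bar S\|\le C\|x'-x\|$.
\item[(B3)] $\big|f(x')-f(x)-\sum_i\big(f(x_i',x_{\ne i})-f(x)\big)\big|\le C\|x'-x\|^2$.
\item[(B4)] $u_i(\cdot,z)+g_i$ has minimizers, and each minimizer $\xi$ satisfies $\mL_\beta(\xi,z_{\ne i})+\eta\|\xi-x_i\|^2\le\mL_\beta(z)$.
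\end{itemize}
\end{assumption}

\begin{remark}\label{rem:ass}
Condition (B4) is the sufficient decrease used in \cite[Theorem 2]{HP}. Condition (B1) is the quadratic form of the approximation condition of \cite{HP}. Condition (B2) is their relative error assumption, imposed on bounded sets and not only along the iterates, with $\bar S$ computable. Condition (B3) is additional.

Suppose $f=f_0+\sum_if_i(x_i)$, with $\nabla f_0$ locally Lipschitz and the $f_i$ continuous. Then (A1) and (B3) hold. If also $e_i\ge0$, $e_i(x_i,z)=0$ and $\|\nabla_\xi e_i(\xi,z)\|\le C\|\xi-x_i\|$ on bounded sets, then (B1) and (B2) hold. In this case $\bar S$ is obtained from $S$ by exchanging the gradients of the smooth terms. This covers the usual proximal, Lipschitz gradient, quadratic and Bregman surrogates with continuous parameters and $C^2$ kernels.
\end{remark}

\subsection{Definable families}
The first fact combines definable choice, the $C^1$ monotonicity theorem and uniform finiteness \cite[Chapters 3, 6 and 7]{vdD}.

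\begin{fact}\label{f:sel}
Let $\{\mathcal A_\pi\}$ be a definable family of subsets of $\R\times\R^N$. There is an integer $M$ such that, for every parameter $\pi$, the projection of $\mathcal A_\pi$ onto the first coordinate is a union of at most $M$ points and open intervals. On each of these intervals there is a definable $C^1$ curve $\gamma$, with monotone (possibly constant) coordinates, such that $(t,\gamma(t))\in\mathcal A_\pi$.
\end{fact}

By appending coordinates, we may also make finitely many definable functions of $(\pi,t,\gamma(t))$ monotone and $C^1$ in $t$. The second fact follows from the projection formula and the K{\L} inequality of \cite{BDLS}; see also \cite{ABRS}.

\begin{fact}\label{f:chain}
Let $G$ be proper, lsc and definable.
\begin{itemize}
\item[(i)] If $q(t)$ is a definable $C^1$ curve and $v(t)\in\partial G(q(t))$, then $(G\circ q)'=\ip v{q'}$ for all but finitely many $t$.
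\item[(ii)] At each critical point $\bar p$ there is a continuous concave $\chi$, with $\chi(0)=0$ and $\chi'>0$, such that $\chi'(G(p)-G(\bar p))\dist(0,\partial G(p))\ge1$ whenever $p$ is near $\bar p$ and $G(p)-G(\bar p)$ is positive and small.
\end{itemize}
\end{fact}

Since $t\chi'(t)\le\chi(t)$, the exponent $\theta=1$ is always valid. For semialgebraic $G$, some $\theta<1$ is valid.

\section{Extrapolated multiblock ADMM for solving Problem \eqref{model}}\label{sec:main}
Assumptions \ref{ass1} and \ref{ass2} hold throughout. We fix $\beta$ with
\begin{equation}\label{beta}
\beta\big(L_h+\beta\lambda_{\min}(\mB^*\mB)\big)>18L_h^2/\sigma_\mB ,
\end{equation}
which is implied by the penalty condition of \cite{HP}. One \emph{mADMM iteration} is
\begin{align*}
x_i^{t+1}&\in\argmin_\xi\ u_i\big(\xi,(x_{<i}^{t+1},x_{\ge i}^t,y^t,\omega^t)\big)+g_i(\xi),\qquad i=1,\dots,m,\\
y^{t+1}&=\argmin_y\ \ip{\nabla h(y^t)+\mB^*\omega^t}{y}+\tfrac\beta2\|\phi(x^{t+1})+\mB y\|^2+\tfrac{L_h}2\|y-y^t\|^2,\\
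\omega^{t+1}&=\omega^t+\beta(\phi(x^{t+1})+\mB y^{t+1}).
\end{align*}

Our method runs in stages $j=2,3,\dots$. In stage $j$, set $\epsilon=2^{-j}$ and $\mu=j^3$, and let $\bar l$ be the largest integer with $j^{3\bar l}\le2^j$. For a \emph{depth} $l\in\{0,\dots,\bar l\}$, define
\begin{gather*}
E_l=\epsilon^2j^{3l},\qquad R_l=\epsilon j^{3l},\qquad\delta_l=\epsilon j^{2l-2},\qquad\nu_l=\epsilon j^{l-4},\\
\tau_l=\mu\nu_l^2,\qquad N_l=\lceil d(2l+5)\log_2j\rceil .
\end{gather*}
At depth $l$ the method tries to lower the objective by $E_l$, working in a ball of radius $R_l\le1$. It uses extrapolations of length at most $\delta_l$, each of which should gain $\tau_l$. For $l\ge1$,
\begin{equation}\label{scales}
R_l\tau_l/\delta_l=\mu\nu_l\delta_l=E_{l-1}\ge\tau_l,\qquad E_l/\tau_l=j^{l+5},\qquad\delta_l/\nu_l=j^{l+2},\qquad\delta_l\le j^{-2}.
\end{equation}
Ordinary steps at slope $\epsilon$ need about $E_l/\epsilon^2=j^{3l}$ sweeps to gain $E_l$. The number $E_l/\tau_l$ of extrapolations is essentially the cube root of this.

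Below, $G=\Psi+\psi$, where $\psi$ is a finite sum of terms $\rho\|\cdot-p'\|^2$ with $\rho>0$. Thus $\psi\ge0$, and $\psi(p)=\sum_{i\le m+1}\psi_i(p_i)$ is block separable. All these functions $G$ belong to the single definable family $\Psi+\rho\|\cdot\|^2+\ip b\cdot+b_0$, with parameters $(\rho,b,b_0)$.

\medskip
\emph{Sweep for $G$ at a center $c$.} Let $(x,y,\omega)=Z(c)$. Compute
\begin{align*}
q_i&\in\argmin_{\|\xi-c_i\|\le1}\ u_i\big(\xi,(q_{<i},x_{\ge i},y,\omega)\big)+g_i(\xi)+\psi_i(\xi)+\tfrac\mu2\|\xi-c_i\|^2,\qquad i=1,\dots,m,\\
q_{m+1}&=\argmin_{\xi\in\ker\mB,\ \|\xi-c_{m+1}\|\le1}\ \ip{\nabla h(y)}\xi+\psi_{m+1}(\xi)+\tfrac{L_h+\mu}2\|\xi-c_{m+1}\|^2 .
\end{align*}
These are the mADMM updates of $x$ and $Py$ from $Z(c)$, with a quadratic added. The ball constraints are inactive in all late stages, by Lemma~\ref{lem:sweep}.

The sweep returns $q$ and a vector $v$. If a ball constraint is active, set $v=0$. Otherwise let $x^+=(q_1,\dots,q_m)$. Apply (B2) with $x'=x^+$ to the subgradients $S_i=\mu(c_i-q_i)-\nabla\psi_i(q_i)$ given by the optimality conditions, and set
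\begin{equation}\label{v}
\begin{aligned}
v_i&=\bar S_i+\nabla\psi_i(q_i)+\nabla_{x_i}\phi(x^+)\big(\bar\omega(q)-\omega-\beta(\phi(x^+)+\mB y)\big),\\
v_{m+1}&=P\nabla h(\bar y(q))+\nabla\psi_{m+1}(q_{m+1}).
\end{aligned}
\end{equation}

The next two routines run at a depth $l\ge1$, and we drop the index $l$ from $\delta,\nu,\tau,N$.

\medskip
\emph{Line search $\mathrm{Search}(G,p,w)$.} To evaluate $s\in(0,1]$, perform a sweep at $c_s=p+sw$, obtain $(q_s,v_s)$, and set
\begin{equation}\label{Phi}
\Phi(s)=G(q_s)-G(p)+\tfrac\mu2\|q_s-c_s\|^2+2\tau s .
\end{equation}
A repeated value of $s$ reuses the earlier answer. By convention $q_0=c_0=p$ and $\Phi(0)=0$. As soon as $G(q_s)\le G(p)-\tau$, stop and return the \emph{descent point} $q_s$.

First evaluate $b=1$. Then, for $i=j,j-1,\dots,1$, do the following.
\begin{enumerate}
\item Reset $a=0$.
\item While $b-a>j^{-l-4}$, evaluate $s=(a+b)/2$. Set $b=s$ if $\Phi(s)>i\tau/j$, and $a=s$ otherwise.
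\item Record $b_i=b$.
\end{enumerate}
Among the pairs $(q_{b_i},v_{b_i})$, return one that maximizes $\ip{v_{b_i}}w$.

\medskip
\emph{Extrapolation $\mathrm{Extrapolate}(G,p)$.} For $t=0,\dots,N-1$, let $w^t$ minimize
\[
J_t(w)=\frac{9N\tau^2}{\delta^2}\|w\|^2+\sum_{a=1}^t\big(\ip{v^a}w+3\tau\big)^2,
\]
and run $\mathrm{Search}(G,p,w^t)$. If it finds a descent point, stop and return that point. Otherwise call its output $(q^{t+1},v^{t+1})$. If none of the $N$ searches finds a descent point, the extrapolation \emph{fails}. Since $J_t(w^t)\le J_t(0)\le9N\tau^2$, we always have $\|w^t\|\le\delta$.

\medskip
\emph{Recursive descent $\mathrm{Descend}(G,p^\circ,l)$.} The call is \emph{successful} if its output $p$ satisfies $G(p)\le G(p^\circ)-E_l$.

If $l=0$, perform one sweep at $p^\circ$. Return $q$ if $G(q)\le G(p^\circ)$, and $p^\circ$ otherwise.

If $l\ge1$, set $\tilde G=G+j^{-3l}\|\cdot-p^\circ\|^2$ and $p=p^\circ$. While $G(p)>G(p^\circ)-E_l$, make the following pass.
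\begin{enumerate}
\item Run $\mathrm{Extrapolate}(\tilde G,p)$ at depth $l$. If it returns a point, replace $p$ by that point.
\item If it fails, replace $p$ by $\mathrm{Descend}(\tilde G,p,l-1)$. Leave the loop if this call is unsuccessful.
\end{enumerate}
Then return $p$.

\begin{algo}[xADMM]\label{alg}
Start from $p=p^0\in\dom\Psi$. For $j=2,3,\dots$:
\begin{itemize}
\item[(a)] Run $j$ mADMM iterations from $Z(p)$. After each one, set $p=(x,Py)$.
\item[(b)] For $l=0,1,2,\dots$, replace $p$ by $\mathrm{Descend}(\Psi,p,\min\{l,\bar l\})$. End the stage after the first unsuccessful call.
\end{itemize}
\end{algo}

An mADMM iteration counts as one sweep. We write $p^k$ for the value of the variable $p$ of Algorithm~\ref{alg} after $k$ sweeps in total. It stays constant while a call in (b) is running. The reported primal--dual iterate is $Z(p^k)$. Apart from the sweeps and the evaluations in \eqref{v} and \eqref{Phi}, the main work is one rank-one least-squares update per line search, at a cost of $O(d^2)$ operations.

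\subsection{Subsequential convergence}
The first proposition adapts the Lyapunov analysis of \cite{HP} to a start at $Z(p)$.

\begin{proposition}\label{prop:admm}
Let $z^t$ be the mADMM iterates from $z^0=Z(p)$, where $p\in\dom\Psi$, and let $\hat p^t=(x^t,Py^t)$. There are numbers $\Psi(p)=V_0\ge V_1\ge\cdots$ such that, with $D_t=V_t-V_{t+1}$,
\begin{equation}\label{admm1}
\|z^{t+1}-z^t\|^2+\|z^{t+1}-Z(\hat p^{t+1})\|^2\le CD_t,\qquad0\le V_{t+1}-\Psi(\hat p^{t+1})\le CD_t .
\end{equation}
Here $C$ depends only on $\eta,\beta,L_h,\mB$. If $z^t$ and $z^{t+1}$ lie in a given bounded set, then, with $C$ depending also on that set,
\begin{equation}\label{admm2}
\dist(0,\partial\Psi(\hat p^{t+1}))^2\le CD_t .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:admm}.
\end{proof}

\begin{proposition}\label{prop:basic}
Every call $\mathrm{Descend}(G,p^\circ,l)$ terminates and does not increase $G$. If $l\ge1$, it makes at most $j^{l+5}$ passes, and its variable $p$ always satisfies
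\begin{equation}\label{move}
\|p-p^\circ\|^2\le j^{3l}\big(G(p^\circ)-G(p)\big).
\end{equation}
In particular, $\|p-p^\circ\|\le R_l$ whenever $G(p)>G(p^\circ)-E_l$.
\end{proposition}
\begin{proof}
Every center lies within distance $1$ of a point of $\dom\Psi$, so the subproblems of a sweep have solutions. We use induction on $l$; the case $l=0$ is clear. For $l\ge1$, no pass increases $\tilde G$. Hence $\tilde G(p)\le G(p^\circ)$, which is \eqref{move}. By \eqref{scales}, every pass except possibly the last lowers $\tilde G$ by at least $\tau_l$. A pass starts only if $\tilde G(p)\ge G(p)>G(p^\circ)-E_l$. So there are at most $E_l/\tau_l=j^{l+5}$ passes.
\end{proof}

As $\Psi$ is bounded below, every stage is finite. The merit value, equal to $V_t$ in step (a) and to $\Psi(p)$ in step (b), is nonincreasing along the whole run. Call its limit $\Psi^*$, and let $\Gamma_j$ be the value of $\Psi(p)-\Psi^*$ at the start of stage $j$. Then $\Gamma_j\downarrow0$, and by \eqref{admm1},
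\begin{equation}\label{gap}
|\Psi(p^k)-\Psi^*|\le C\Gamma_j\qquad\text{throughout stage }j .
\end{equation}
Also $\Psi(p^k)\le\Psi(p^0)$. So $\{p^k\}$ is bounded whenever $F+h$ is coercive on the feasible set. \emph{From now on, as in \cite[Theorem 2]{HP}, we assume that $\{p^k\}$ is bounded.} Constants may depend on the problem and on the run, but not on $j$, $l$ or $k$.

\begin{theorem}[Subsequential convergence]\label{thm:sub}
Let $\Omega$ be the set of cluster points of the iterates $p^k$ produced in step (a). For each $\bar p\in\Omega$, we have $\Psi(\bar p)=\Psi^*$, and $Z(\bar p)$ is a critical point of $\mL_\beta$. If $\Psi$ has K{\L} exponent $\theta\in(0,1]$ on $\Omega$, then in all late stages
\begin{equation}\label{KL}
(\Psi(p)-\Psi^*)_+^\theta\le C\dist(0,\partial\Psi(p))
\end{equation}
holds at the iterates of step (a) and at the last point of the stage.
\end{theorem}
\begin{proof}
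In stage $j$ we have $D_t\le\Gamma_j\to0$. By \eqref{admm1}, the mADMM iterates of all stages lie in one bounded set. Take a subsequence with $\hat p^{t+1}\to\bar p=(\bar x,\bar\zeta)$. Along it, $z^t$ and $z^{t+1}$ tend to $Z(\bar p)$. Comparing $x_i^{t+1}$ with $\bar x_i$ in the $i$th subproblem gives $\limsup g_i(x_i^{t+1})\le g_i(\bar x_i)$. Lower semicontinuity and \eqref{gap} then give $\Psi(\bar p)=\Psi^*$. Now \eqref{admm2} and closedness of $\partial\Psi$ give $0\in\partial\Psi(\bar p)$, and \eqref{dPsi} applies.

Covering the compact set $\Omega$ by finitely many K{\L} neighborhoods yields \eqref{KL} for $p$ near $\Omega$ with $\Psi(p)$ near $\Psi^*$. The iterates of step (a) eventually satisfy these conditions. So does the last point of stage $j$, since it lies within $C\Gamma_{j+1}^{1/2}$ of the next mADMM iterate.
\end{proof}

\subsection{Iteration complexity}
We first show that in late stages a sweep behaves almost like a proximal step for $G$.

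\begin{lemma}\label{lem:sweep}
There is a constant $L$ such that, for all large $j$, no ball constraint is active in any sweep, and every sweep satisfies
\begin{gather}
v\in\partial G(q),\qquad\|v+\mu(q-c)\|\le L\|q-c\|,\label{O1}\\
G(q)+\tfrac\mu2\|q-c\|^2\le G(p')+\tfrac\mu2\|p'-c\|^2+L\big(\|q-c\|^2+\|p'-c\|^2\big)\quad\text{if }\|p'-c\|\le1 .\label{O2}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sweep}.
\end{proof}

Call $(q,v)$ a \emph{local pair} for $(G,p)$ if
\begin{equation}\label{local}
v\in\partial G(q),\qquad\|v\|\le4\mu\nu,\qquad\|q-p\|\le2\delta,\qquad|G(q)-G(p)|\le2\tau .
\end{equation}
The output of a sweep can jump as its center moves, so a single bisection could converge to a jump of $\Phi$. The next lemma shows that one of the $j$ bisections nevertheless produces a useful subgradient.

\begin{lemma}\label{lem:search}
For all large $j$, a call $\mathrm{Search}(G,p,w)$ that finds no descent point returns a local pair $(q,v)$ with $\ip vw\ge-2\tau$.
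\end{lemma}
\begin{proof}
Put $r_s=q_s-c_s$. As no descent point is found, $s=0$ and all evaluated $s$ satisfy
\begin{equation}\label{Philow}
\Phi(s)>-\tau+\tfrac\mu2\|r_s\|^2+2\tau s .
\end{equation}
In particular $\Phi(1)>\tau$. Hence bisection $i$ maintains $\Phi(a)\le i\tau/j<\Phi(b)$, and $b_1\le\dots\le b_j$.

\emph{All recorded pairs are local.} At the end of bisection $i$, \eqref{Philow} gives $\|r_a\|\le2\nu$, and \eqref{scales} gives $\|c_b-c_a\|\le\nu/j^2$. Therefore
\[
\|q_a-c_b\|\le3\nu\le1,\qquad\tfrac\mu2\|q_a-c_b\|^2\le\tfrac\mu2\|r_a\|^2+3\tau/j^2 .
\]
Applying \eqref{O2} at $c_b$ with $p'=q_a$ yields
\[
\Phi(b)\le\Phi(a)+5\tau/j^2+L(\|r_b\|^2+9\nu^2).
\]
Together with \eqref{Philow}, this gives $(\mu/2-L)\|r_b\|^2\le(2+5/j^2+9L/j^3)\tau$. So for large $j$ we have $\|r_b\|\le3\nu$, and then
\begin{equation}\label{levels}
i\tau/j<\Phi(b_i)\le(i+\tfrac12)\tau/j .
\end{equation}
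Now \eqref{local} follows from \eqref{O1}, \eqref{scales} and $-\tau<G(q_b)-G(p)\le\Phi(b)$.

\emph{One of them has the stated slope.} Suppose that $\ip{v_{b_i}}w<-2\tau$ for all $i$. Let $\mathcal A$ be the set of $(s,q,v)$ such that, with $c=p+sw$, conditions \eqref{O1} and \eqref{O2} hold, $\|q-c\|\le3\nu$, and $\ip vw<-2\tau$. These sets form one definable family as $G,p,w,\mu,\nu$ vary. Take $M$ from Fact~\ref{f:sel}, with $r=q-c$ and $G(q)$ appended as coordinates.

The $b_i$ lie in the projection of $\mathcal A$, and they are distinct by \eqref{levels}. If $j>M$, two of them, say $b_i<b_{i'}$, lie in the same interval. Let $(q(s),v(s))$ be the curve on that interval, and define $\hat\Phi$ from it as in \eqref{Phi}. Applying \eqref{O2} in both directions gives $|\Phi-\hat\Phi|\le18L\nu^2$ at $b_i$ and at $b_{i'}$. By Fact~\ref{f:chain}(i) and \eqref{O1}, for all but finitely many $s$,
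\[
\hat\Phi'=\ip vw+2\tau+\ip{v+\mu r}{r'}\le3L\nu\|r'\| .
\]
The coordinates of $r$ are monotone and bounded by $3\nu$, so $\int\|r'\|\le6d\nu$. Thus
\[
\frac\tau{2j}\le\Phi(b_{i'})-\Phi(b_i)\le(36+18d)L\nu^2=\frac{(36+18d)L\tau}{j^3},
\]
which is false for large $j$.
\end{proof}

\begin{lemma}\label{lem:extra}
For all large $j$, if $\mathrm{Extrapolate}(G,p)$ fails, then there are $d+1$ local pairs $(q^a,v^a)$ for $(G,p)$ such that
\begin{equation}\label{cert}
\max_a|\ip{v^a}w+3\tau|\ge\tau/2\qquad\text{for all }w\text{ with }\|w\|\le\delta/6 .
\end{equation}
\end{lemma}
\begin{proof}
Let $Q_t=\frac12\nabla^2J_t$, so that $J_t(w)=\min J_t+\ip{w-w^t}{Q_t(w-w^t)}$. With $v=v^{t+1}$, the formulas for a rank-one update and Lemma~\ref{lem:search} give
\[
\min J_{t+1}-\min J_t=\frac{(\ip v{w^t}+3\tau)^2}{1+\ip v{Q_t^{-1}v}}\ge\tau^2\frac{\det Q_t}{\det Q_{t+1}} .
\]
Since $\|v^a\|\le4\mu\nu=4\tau/\nu$, we have
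\[
\frac{\det Q_N}{\det Q_0}\le\Big(1+\frac{16\delta^2}{9\nu^2}\Big)^d\le j^{(2l+5)d}\le2^N .
\]
Summing over $t$ and using the arithmetic--geometric mean inequality yields $\min J_N\ge N\tau^2/2$.

If $\|w\|\le\delta/6$, the first term of $J_N(w)$ is at most $N\tau^2/4$. So \eqref{cert} holds for the $N$ collected pairs. Equivalently, the convex sets $\{w:\|w\|\le\delta/6,\ |\ip{v^a}w+3\tau|<\tau/2\}$ have empty intersection. By Helly's theorem, some $d+1$ of them already have empty intersection.
\end{proof}

The next lemma is the core of the analysis. It confines the objective values at which extrapolation can fail to a bounded number of short intervals.

\begin{lemma}[Sard estimate]\label{lem:sard}
There is $M$, depending only on $\Psi$, with the following property. Let $G$ be as above, let $p^\circ$ be any point, and let $R,\delta,\mu,\nu,\tau>0$. Consider all $p\in\dom G$ with $\|p-p^\circ\|\le R$ that admit $d+1$ local pairs satisfying \eqref{cert}. The set of their values $G(p)$ is a union of at most $M$ points and intervals, each of length at most
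\[
M\big(R\tau/\delta+\mu\nu\delta+\tau\big).
\]
\end{lemma}
\begin{proof}
The sets of tuples $(t,p,(q^a,v^a)_{a\le d+1})$ with these properties and with $t=G(p)$ form one definable family. Apply Fact~\ref{f:sel}, with $q^a-p$ and $t-G(q^a)$ appended as coordinates. It remains to bound the length of each resulting interval $I$.

For $t\in I$, test \eqref{cert} with $w=-3\tau p'(t)$. Either $\|p'\|>\delta/(18\tau)$, or $|1-\ip{v^a}{p'}|\ge1/6$ for some $a$. By Fact~\ref{f:chain}(i), for all but finitely many $t$,
\[
1-\ip{v^a}{p'}=(t-G(q^a))'+\ip{v^a}{(q^a-p)'} .
\]
Therefore, in both cases,
\[
1\le\frac{18\tau}\delta\|p'\|+6\sum_{a=1}^{d+1}\Big(|(t-G(q^a))'|+4\mu\nu\|(q^a-p)'\|\Big).
\]
The coordinates of $p-p^\circ$, $t-G(q^a)$ and $q^a-p$ are monotone, and they are bounded by $R$, $2\tau$ and $2\delta$ respectively. Integrating over $I$ gives
\[
|I|\le36d\,R\tau/\delta+6(d+1)(4\tau+16d\,\mu\nu\delta).\qedhere
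\]
\end{proof}

\begin{proposition}\label{prop:descend}
For all large $j$, every call $\mathrm{Descend}(G,p^\circ,l)$ uses at most $Cj^{l+8}$ sweeps, and its output $p$ satisfies \eqref{move}. If the call is unsuccessful, then
\begin{equation}\label{res}
\dist(0,\partial G(p))\le2(j^{3/2}+l)\epsilon .
\end{equation}
\end{proposition}
\begin{proof}
For $l=0$, \eqref{O2} with $p'=p^\circ$ gives $(\mu/2-L)\|q-p^\circ\|^2\le G(p^\circ)-G(q)$. So the output is $q$, and \eqref{move} holds. If the call is unsuccessful, the right side is less than $\epsilon^2$. Then \eqref{O1} gives $\|v\|\le(\mu+L)(\mu/2-L)^{-1/2}\epsilon\le2j^{3/2}\epsilon$.

An unsuccessful call of depth $l\ge1$ ends with an unsuccessful call of depth $l-1$ for $\tilde G$. Its output has $\|p-p^\circ\|\le R_l$, by Proposition~\ref{prop:basic}. At that point the gradient of $\tilde G-G$ has norm at most $2j^{-3l}R_l=2\epsilon$. Induction proves \eqref{res}.

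We now count sweeps. Since $l\log_2j\le j/3$, we have $N_l\le Cj$, and each bisection takes at most $Cj$ sweeps. One extrapolation thus costs at most $Cj^3$ sweeps.

Fix a call of depth $l\ge1$ and consider the points $p$ at which its own extrapolations fail. They lie within $R_l$ of $p^\circ$. By Lemmas \ref{lem:extra} and \ref{lem:sard} and by \eqref{scales}, their values $\tilde G(p)$ lie in $M$ intervals of length at most $3ME_{l-1}$. These values are at least $E_{l-1}$ apart, because every failure except possibly the last is followed by a successful call of depth $l-1$. Hence there are at most $M_1=M(3M+1)$ recursive calls, a number independent of $j$ and $l$.

By Proposition~\ref{prop:basic}, the largest cost $T_l$ of a call of depth $l$ in stage $j$ satisfies
\[
T_0=1,\qquad T_l\le Cj^{l+8}+M_1T_{l-1}.
\]
For $j\ge2M_1$, induction gives $T_l\le2Cj^{l+8}$.
\end{proof}

\begin{theorem}[Iteration complexity]\label{thm:complexity}
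Suppose $\{p^k\}$ is bounded. Then xADMM reaches a feasible $\varepsilon$-stationary point of \eqref{model} within $\tO(\varepsilon^{-1/3})$ sweeps. If $\Psi$ has K{\L} exponent $\theta\in(1/2,1]$ on $\Omega$, then $\tO(\varepsilon^{-(2\theta-1)/(3\theta)})$ sweeps suffice.
\end{theorem}
\begin{proof}
By Fact~\ref{f:chain}(ii), the first claim is the case $\theta=1$ of the second. Let $j$ be large. Since $\bar l\le j$, \eqref{res} shows that stage $j$ ends at a point with
\begin{equation}\label{endres}
\dist(0,\partial\Psi(p))\le4j^{3/2}2^{-j}.
\end{equation}
Applying \eqref{KL} at the end of stage $j-1$ gives
\begin{equation}\label{Gamma}
\Gamma_j\le Cj^32^{-j/\theta}.
\end{equation}
Let $l$ be the greatest depth used in stage $j$. If $l\ge1$, then step (b) made a successful call of depth $l-1$, so $E_{l-1}\le\Gamma_j$. In all cases, therefore,
\begin{equation}\label{depth}
j^{3l}\le Cj^62^{j(2-1/\theta)}.
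\end{equation}
Step (b) makes at most one call at each depth below $\bar l$. Since $E_{\bar l}>2^{-j}j^{-3}$, the number of its successful calls of depth $\bar l$ is at most
\begin{equation}\label{top}
\Gamma_j/E_{\bar l}\le Cj^62^{-j(1/\theta-1)}.
\end{equation}
Put $\alpha=(2\theta-1)/(3\theta)>0$. By Proposition~\ref{prop:descend}, \eqref{depth} and \eqref{top}, stage $j$ uses at most $j+Cj^6j^{l+8}\le Cj^{16}2^{\alpha j}$ sweeps. Summing over stages, the total count satisfies
\begin{equation}\label{count}
k\le Cj^{16}2^{\alpha j}\qquad\text{throughout stage }j .
\end{equation}
Finally, take the first large $j$ for which the right side of \eqref{endres} is at most $\varepsilon$.
\end{proof}

\subsection{Global convergence under the K{\L} property and convergence rate}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass1} and \ref{ass2} and condition \eqref{beta} hold. Suppose that the sequence $\{p^k\}$ of Algorithm~\ref{alg} is bounded and that $\Psi$ has K{\L} exponent $\theta\in[0,1)$ on $\Omega$. Then $\{Z(p^k)\}$ has finite length and converges to a critical point $z^*$ of $\mL_\beta$, with $\mL_\beta(z^*)=\Psi^*$. Moreover:
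\begin{itemize}
\item[(i)] If $\theta\le1/2$, then $\|Z(p^k)-z^*\|=O(\varrho^k)$ for some $\varrho\in(0,1)$.
\item[(ii)] If $1/2<\theta<1$, then
\[
\|Z(p^k)-z^*\|=\tO\big(k^{-3(1-\theta)/(2\theta-1)}\big),\qquad|\Psi(p^k)-\Psi^*|=\tO\big(k^{-3/(2\theta-1)}\big).
\]
\end{itemize}
For semialgebraic data, such an exponent $\theta$ always exists.
\end{theorem}
\begin{proof}
Since $Z$ is Lipschitz on bounded sets, it suffices to bound the length of $\{p^k\}$. A limit of $\{p^k\}$ belongs to $\Omega$, so Theorem~\ref{thm:sub} gives the properties of $z^*$. By \eqref{admm1} and the Cauchy--Schwarz inequality, the length traveled in step (a) of stage $j$ is at most $C\sqrt{j\Gamma_j}$.

(ii) By \eqref{top}, in late stages no call of depth $\bar l$ in step (b) is successful. So step (b) makes at most one call at each depth. By \eqref{move}, \eqref{Gamma} and \eqref{depth}, its length is at most
\[
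\sum_{l'=0}^l(j^{3l'}\Gamma_j)^{1/2}\le2(j^{3l}\Gamma_j)^{1/2}\le Cj^52^{-j(1-\theta)/\theta}.
\]
The length of step (a) obeys the same bound, because $1/2\ge1-\theta$. Summing over stages proves finite length. With \eqref{gap}, it also shows that throughout stage $j$,
\[
\|Z(p^k)-z^*\|\le Cj^52^{-j(1-\theta)/\theta},\qquad|\Psi(p^k)-\Psi^*|\le Cj^52^{-j/\theta}.
\]
For fixed $\gamma>0$ we have $j^52^{-\gamma j}=\tO(k^{-\gamma/\alpha})$. Indeed, if $j\le(2/\alpha)\log_2k$, this follows from \eqref{count}. Otherwise $j^52^{-\gamma j}\le C2^{-\gamma j/2}\le Ck^{-\gamma/\alpha}$. Taking $\gamma=(1-\theta)/\theta$ and $\gamma=1/\theta$ proves (ii).

(i) We may take $\theta=1/2$. In late stages, \eqref{admm1}, \eqref{admm2} and \eqref{KL} give $V_{t+1}-\Psi^*\le CD_t$. Hence $V_{t+1}-\Psi^*\le\rho(V_t-\Psi^*)$, with $\rho=C/(1+C)$. It follows that $\Gamma_{j+1}\le\rho^j\Gamma_j$, and so $\Gamma_j\le C\rho^{j^2/3}$.

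Eventually $\Gamma_j<4^{-j}=E_0$. Then step (b) consists of a single sweep, which moves $p$ by at most $\Gamma_j^{1/2}$. Thus, for large $j$, we have $k\le j^2$ throughout stage $j$. The remaining length is at most
\[
C\sum_{i\ge j}\sqrt{i\Gamma_i}\le C\rho^{j^2/7}\le C\rho^{k/7}.
\]

For semialgebraic data, each point of $\Omega$ has an exponent below $1$. As $\Omega$ is compact and $\Psi$ is constant on it, a finite cover gives a common exponent.
\end{proof}

\begin{remark}
Theorem 2 of \cite{HP} also lists finite termination when the Lyapunov function has exponent $0$. That case does not arise. If only $\tilde y$ is perturbed from a critical point, the value of that function grows quadratically, while it has a subgradient of linear size. Its exponent is therefore at least $1/2$.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{The rate of mADMM is attained}
Take $m=1$, $f=0$, $g_1(x)=x^{2r}$ with an integer $r\ge2$, $\phi=0$, $\mB=1$ and $h(y)=y^2/2$. Use the surrogate with $e_1=\frac12(\xi-x)^2$. The K{\L} exponent is $\theta=1-1/(2r)$. From $(1,0,0)$, mADMM keeps $y^k=\omega^k=0$ and satisfies
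\[
x^{k+1}+2r(x^{k+1})^{2r-1}=x^k .
\]
Hence $(x^{k+1})^{2-2r}-(x^k)^{2-2r}\to2r(2r-2)$. So $x^k$ has exact order $k^{-1/(2r-2)}=k^{-(1-\theta)/(2\theta-1)}$. No sharper analysis of mADMM itself can therefore give Theorem~\ref{thm:main}(ii).

\subsection{Logistic regression with a quadratic classifier}
The application in \cite{HP} is
\[
\min_x\ \frac1K\sum_{i=1}^K\log\big(1+e^{-b_i\phi_i(x)}\big)+\lambda_1\|x_1\|_1+\lambda_2\|x_2\|_1,\qquad\phi_i(x)=\ip{a_i}{x_1}^2+\ip{a_i}{x_2}+x_3,
\]
with $b_i\in\{-1,1\}$ and $\lambda_1,\lambda_2>0$. It has the form \eqref{model} with $f=0$ and $\mB=-I$, and it is definable in $\R_{\exp}$. The Bregman and Lipschitz gradient surrogates of \cite{HP} satisfy (B1)--(B3) by Remark~\ref{rem:ass}, and (B4) by strong convexity. If both labels occur, $\Psi$ is coercive. It is also continuous and subanalytic, so it has an exponent $\theta<1$ on $\Omega$ \cite{BDL}. All hypotheses of Theorem~\ref{thm:main} thus hold, from every starting point.

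\section{Conclusion}\label{sec:concl}
For definable instances of \eqref{model}, extrapolated block sweeps triple the exponent in the convergence rate of mADMM and keep its linear rate. The gain comes from a geometric fact: extrapolation can fail only near a bounded number of objective values, and a recursion crosses those values cheaply. The result is theoretical. We have not optimized the logarithmic factors or tested the method numerically, and the constants from Fact~\ref{f:sel} may be large. We do not claim that the factor three is optimal.

\appendix
\section{Technical proofs}

\subsection{Proof of Proposition \ref{prop:admm}}\label{app:admm}
Write $\Delta y^t=y^t-y^{t-1}$, and similarly for $x$ and $\omega$, with $y^{-1}=y^0$. Put
\[
\kappa=L_h+\beta\lambda_{\min}(\mB^*\mB),\qquad a=\frac{L_h^2}{\beta\sigma_\mB},\qquad a_0=\frac{\kappa-18a}4 .
\]
By \eqref{beta}, $a_0>0$. Since $\lambda_{\min}(\mB^*\mB)\le\sigma_\mB$, \eqref{beta} also gives $\beta\sigma_\mB>3L_h$.

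The $y$- and $\omega$-updates give
\begin{equation}\label{opt}
\mB^*\omega^t=-\nabla h(y^{t-1})-L_h\Delta y^t,\qquad\|\nabla h(y^t)+\mB^*\omega^t\|\le2L_h\|\Delta y^t\|\qquad(t\ge1).
\end{equation}
By the choice of $\omega^0$, the first identity multiplied by $I-P$ also holds at $t=0$. Taking differences, for all $t\ge0$,
\begin{equation}\label{dual}
\frac1\beta\|\Delta\omega^{t+1}\|^2\le a\big(\|\Delta y^{t+1}\|+2\|\Delta y^t\|\big)^2\le3a\|\Delta y^{t+1}\|^2+6a\|\Delta y^t\|^2 .
\end{equation}
The $x$-updates lower $\mL_\beta$ by at least $\eta\|\Delta x^{t+1}\|^2$. The $y$-update minimizes a $\kappa$-strongly convex majorant that is exact at $y^t$, so it lowers $\mL_\beta$ by at least $\frac\kappa2\|\Delta y^{t+1}\|^2$. The $\omega$-update raises $\mL_\beta$ by the left side of \eqref{dual}. Hence $V_t=\mL_\beta(z^t)+(6a+a_0)\|\Delta y^t\|^2$ satisfies $V_0=\Psi(p)$ and
\[
D_t\ge\eta\|\Delta x^{t+1}\|^2+a_0\big(\|\Delta y^{t+1}\|^2+\|\Delta y^t\|^2\big).
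\]
With \eqref{dual}, this gives $\|z^{t+1}-z^t\|^2\le CD_t$.

Now drop the superscript $t+1$, and let $r=y-\bar y(\hat p)=\mB^\dagger\Delta\omega/\beta$. Then $\|r\|^2\le CD_t$. Also $\omega-\bar\omega(\hat p)=(\mB^\dagger)^*(\mB^*\omega+\nabla h(y-r))$. So \eqref{opt} gives $\|z-Z(\hat p)\|^2\le CD_t$. Next,
\[
\mL_\beta(z)-\Psi(\hat p)=\ip{\nabla h(y)+\mB^*\omega}r+\tfrac\beta2\|\mB r\|^2+\vartheta,\qquad|\vartheta|\le\tfrac{L_h}2\|r\|^2 .
\]
This is at most $CD_t$. Since $r\perp\ker\mB$, it is at least
\[
-2L_h\|\Delta y\|\|r\|+\frac{\beta\sigma_\mB-L_h}2\|r\|^2\ge-\frac{2L_h^2}{\beta\sigma_\mB-L_h}\|\Delta y\|^2\ge-3a\|\Delta y\|^2 .
\]
This proves \eqref{admm1}.

Finally, (B2) with $S=0$ gives an element of $\partial_{x_i}F(x)+\nabla_{x_i}\phi(x)(\omega-\beta\mB\Delta y)$ of norm at most $C\|\Delta x\|$. The multiplier $\omega-\beta\mB\Delta y$ is within $C\sqrt{D_t}$ of $\bar\omega(\hat p)$. Moreover, $P\nabla h(y-r)=P(\nabla h(y-r)+\mB^*\omega)$ has norm at most $C\sqrt{D_t}$. Now \eqref{admm2} follows from (A1) and \eqref{dPsi}.\qed

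\subsection{Proof of Lemma \ref{lem:sweep}}\label{app:sweep}
Every center $c$ lies within $j^{-2}$ of the current point $p$ of the calling routine. That point satisfies $G(p)\le\Psi(p^0)$. By Proposition~\ref{prop:basic}, it lies within $\sum_{l=1}^{\bar l}R_l\le2$ of some $p^k$. So all centers and outputs, in all stages, lie in one bounded set. The $O(\cdot)$ terms below are uniform on a bounded neighborhood of this set, and they do not depend on $\mu$ or $\psi$.

Let $(x,y,\omega)=Z(c)$ and define
\begin{align*}
\ell_i(\xi)&=f(\xi,x_{\ne i})-f(x)+\ip{\nabla_{x_i}\phi(x)\omega}{\xi-c_i},\qquad i\in[m],\\
\ell_{m+1}(\xi)&=\ip{\nabla h(y)}{\xi-c_{m+1}} .
\end{align*}
We have $\phi(x)+\mB y=0$ and $\nabla H(c)=(\nabla\phi(x)\omega,P\nabla h(y))$. So (A2) and (B3) give, for $p'=(x',\zeta')$,
\begin{align}
\varphi_\beta(x',y,\omega)&=\varphi_\beta(x,y,\omega)+\sum_{i\le m}\ell_i(x_i')+O(\|x'-x\|^2),\label{sep1}\\
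f(x')+H(p')&=f(x)+H(c)+\sum_{i\le m+1}\ell_i(p_i')+O(\|p'-c\|^2).\label{sep2}
\end{align}
Set $g_{m+1}=0$. By (B1) and \eqref{sep1}, the objective of the $i$th subproblem of the sweep equals, up to a term independent of $\xi$,
\[
\ell_i(\xi)+g_i(\xi)+\psi_i(\xi)+\tfrac\mu2\|\xi-c_i\|^2+O\big(\|\xi-c_i\|^2+\|q-c\|^2\big).
\]
This also holds for $i=m+1$. Compare $q_i$ with $p_i'$, sum over $i$, and use \eqref{sep2} at $q$ and at $p'$. The result is \eqref{O2}.

Taking $p'=p$ in \eqref{O2} and using $G\ge\inf\Psi$ gives
\[
(\mu/2-L)\|q-c\|^2\le\Psi(p^0)-\inf\Psi+(\mu/2+L)j^{-4}.
\]
Thus $\|q-c\|<1$ for large $j$. No ball constraint is then active, and $v$ is given by \eqref{v}. By (B2), (A1) and \eqref{dPsi}, $v\in\partial G(q)$. Finally,
\begin{align*}
v_i+\mu(q_i-c_i)&=\bar S_i-S_i+\nabla_{x_i}\phi(x^+)\big(\bar\omega(q)-\bar\omega(c)-\beta(\phi(x^+)-\phi(x))\big),\\
v_{m+1}+\mu(q_{m+1}-c_{m+1})&=P\big(\nabla h(\bar y(q))-\nabla h(\bar y(c))\big)-L_h(q_{m+1}-c_{m+1}).
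\end{align*}
Each right side is $O(\|q-c\|)$. Enlarging $L$ if necessary gives \eqref{O1}.\qed

\end{document}
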